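# Counting Graphlets: Colors vs Colorings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Color coding estimates the frequencies of the $k$-node graphlets of a graph from the graphlets that a random coloring makes colorful. Bressan, Chierichetti, Kumar, Leucci, and Panconesi asked whether, for the most common graphlets, the classical exponential number of colorings can be reduced to a linear one. They proved that one coloring suffices when $k$ is fixed and the graph is large. We determine how far this guarantee extends when $k$ grows.

For $k\ll\ln n\ll k^2$ and $q$ colors, $k\le q\le k^2$, the number of random colorings needed for a small constant additive error on all connected $n$-node graphs is, up to constant factors,
$$\exp\Big(\big(2\ln^2 2+o(1)\big)\frac{k^4}{q\ln^2 n}\Big).$$
With $k$ colors, a single coloring therefore stops being reliable at $k=\Theta((\ln n)^{2/3})$, and exponentially many colorings can be necessary when $k=\Theta(\ln n)$. The lower bound holds on trees, even for a graphlet of frequency about $2/3$. The upper bound follows from a sharp limit on the number of nodes that two random graphlets can share.

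## 1. INTRODUCTION

A $k$-graphlet of a graph is a connected induced subgraph on $k$ nodes. Estimating how the graphlets are distributed among isomorphism types is a basic task in graph mining, and color coding (CC) [2] is one of the most successful tools for it [5, 6, 8, 9]. CC colors the nodes at random and builds a table from which one can sample the *colorful* graphlets, those whose nodes have distinct colors. The frequencies among colorful graphlets then serve as estimates of the true ones.

Each coloring requires a new table, so the number of colorings matters. With $k$ colors a graphlet is colorful with probability roughly $e^{-k}$, and the classical analysis asks for roughly $e^k$ colorings. Bressan et al. [5] asked whether a linear bound is attainable if one only wants the frequencies of the most common graphlets. As a step in this direction they proved that, in a connected graph with $g$ graphlets, one coloring gives additive error $\epsilon$ except with probability $\exp(-\Omega(\epsilon^2g^{1/k}))$. Later systems cite this bound in support of using a single coloring [9].

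The $\Omega(\cdot)$ hides a dependence on $k$, so the bound does not settle the question. A small example shows that the dependence matters. Take two adjacent hubs with 500 leaves each, and let $k=10$. There are more than $10^{19}$ graphlets, and about 30% of them are stars. With probability $1/10$ the hubs receive the same color, and then every colorful graphlet is a star. The cause is that most graphlets contain the same two nodes. How many nodes can most of the graphlets of a huge graph have in common?

**Our contributions.** We answer this question and use the answer to determine how many colorings CC needs. For $n$ nodes and $q$ colors, let
$$\Lambda=2(\ln 2)^2\,\frac{k^4}{q\ln^2 n}.$$
Unless stated otherwise, assume $k\ll\ln n\ll k^2$ and $k\le q\le k^2$.

Our main contribution is a lower bound. We construct an $n$-node tree in which about $2/3$ of the graphlets are paths. With good probability, each of $e^{(1-o(1))\Lambda}/10$ random colorings reports that at least 99% are paths (Theorem 9). Averaging, pooling, and taking medians therefore all fail. Biased, correlated, or deterministic colorings face the same obstacle. For any $e^{(1-o(1))\Lambda}/4$ colorings chosen without seeing the graph, there is a tree in which types making up 99% of the graphlets have no colorful occurrence (Theorem 10). This is a counterpart for CC of the example in [5] in which a random walk misses 99% of the graphlets.

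Our second contribution is a matching upper bound. On every connected graph with at least $n$ nodes, $O(\epsilon^{-2}e^{(1+o(1))\Lambda})$ colorings estimate all frequencies within $\epsilon$ (Corollary 3). The reason is that, when $k\ll\ln g\ll k^2$, two random graphlets almost never share more than $(\ln4+o(1))k^2/\ln g$ nodes (Theorem 5). Our trees show that the constant $\ln 4$ is optimal.

For $q=k\to\infty$ and $k$ at most a small constant times $\ln n$, the worst case is as follows.

- One coloring has vanishing error with probability tending to one if and only if $k=o((\ln n)^{2/3})$.
- Polynomially many colorings in $k$ suffice if and only if $k^3/\ln^2n=O(\ln k)$.
- When $k$ is a small constant times $\ln n$, one needs $e^{\Omega(k)}$ colorings. So no linear bound in $k$ holds for all graphs.

Colors can be traded for colorings, at a high price in space. A constant number of colorings requires $q=\Omega(k^4/\ln^2n)$, and the CC table is indexed by sets of up to $k$ colors. Finally, we show that the factor hidden in the exponent of the bound of [5] is necessarily $O(2^{-k}\ln k)$.

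These results are asymptotic in $k$. They concern the error caused by the coloring, not the error of the later sampling phase. The lower bounds apply to CC, not to arbitrary counting algorithms.

## 2. PRELIMINARIES

Graphs are finite, simple, and undirected. For a set $A$ of nodes, $\partial A$ is the set of nodes outside $A$ that have a neighbor in $A$.

**Graphlets.** We identify a graphlet with its node set. Let $g$ be the number of $k$-graphlets of $G$, and let $g(W)$ be the number that contain the node set $W$. The *frequency* $\mu_H$ of an isomorphism type $H$ is the fraction of graphlets of that type.

A connected graph with $n\ge k$ nodes has $g\ge n-k+1$. Indeed, order the nodes so that every prefix is connected. Then each node from the $k$th onward is the last node of some graphlet.

**Colorings.** A *random coloring* gives each node an independent uniform color in $[q]$, where $q\ge k$. A set of $j\le k$ nodes is colorful with probability $p_j=\prod_{i=0}^{j-1}(1-i/q)$. We write $p=p_k$ and use the bounds
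$$p_j\ge e^{-j},\qquad \frac{j(j-1)}{2q}\le\ln\frac1{p_j}\le\frac{j^2}{2(q-j)}. \tag{1}$$
The first holds because $p_j\ge(k!/k^k)^{j/k}$. The others follow from $x\le-\ln(1-x)\le x/(1-x)$, the last one for $j<q$.

Let $Z$ be the number of colorful graphlets, and $Z_H$ the number of those of type $H$. For independent uniform graphlets $X,Y$, define
$$R=\mathbb E\big[1/p_{|X\cap Y|}\big].$$

**OBSERVATION 1.** $\sum_H\mathrm{Var}[Z_H]\le\mathrm{Var}[Z]=(R-1)(pg)^2$.

PROOF. Two graphlets that share $j$ nodes are both colorful with probability $p^2/p_j$. The covariance of their indicators is thus $p^2(1/p_j-1)\ge0$. Summing over all pairs gives the equality. Keeping only pairs of the same type gives the inequality. □

**Parameters.** We call $(n,k,q)$ *$C$-admissible* if
$$Ck\le\ln n\le k^2/C\qquad\text{and}\qquad k\le q\le k^2 .$$
For $C\ge2$ this implies $k\ge C^2$ and
$$k^{-2}\le\Lambda\le k/C^2. \tag{2}$$
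In the proofs, an accuracy parameter $\eta$ is fixed and $C$ is sufficiently large in terms of $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in the remaining parameters.

## 3. UPPER BOUNDS VIA OVERLAPS

In this section we bound the number of colorings that CC needs on an arbitrary connected graph.

### 3.1 How many colorings are enough

**THEOREM 2.** *For every $\eta\in(0,1)$ there is a $C$ such that, if $(n,k,q)$ is $C$-admissible, every connected graph with at least $n$ nodes satisfies $R\le e^{(1+\eta)\Lambda}$.*

Given $\lambda$ independent random colorings, the *pooled estimate* of $\mu_H$ is the sum of the $\lambda$ values of $Z_H$ divided by the sum of the $\lambda$ values of $Z$.

**COROLLARY 3.** *In the setting of Theorem 2, let $\epsilon\in(0,1]$ and let $\lambda\ge320\,\epsilon^{-2}(e^{(1+\eta)\Lambda}-1)$ be a positive integer. With probability at least $0.9$, the pooled estimates of all types are simultaneously within $\epsilon$ of their frequencies.*

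PROOF. Let $y_H$ be the average of $Z_H/(pg)$ over the colorings, and let $y=\sum_Hy_H$. By Observation 1, both $\sum_H(y_H-\mu_H)^2$ and $(y-1)^2$ have expectation at most $(R-1)/\lambda\le\epsilon^2/320$. By Markov's inequality, with probability at least $0.9$ both are at most $\epsilon^2/16$. In that case, for every $H$,
$$|y_H/y-\mu_H|\le\frac{|y_H-\mu_H|+|y-1|}{y}\le\epsilon. \qquad\square$$

One coloring is enough once $\Lambda$ is a sufficiently small multiple of $\epsilon^2$. Since the graph only needs to have *at least* $n$ nodes, the corollary also covers graphs larger than the admissible range.

### 3.2 Overlaps of random graphlets

The main tool is the following inequality. It is a version of the codegree bound in [5, Lemma 9] for sets of any size, with an explicit dependence on $k$.

**LEMMA 4.** *Let $L\ge3$, and let $G$ have $g\ge e^{Lk}$ graphlets. Let $W$ be a set of $j$ nodes, $2\le j\le k$, and put*
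$$\Gamma=\max\Big\{\frac{(j-1)(L-2)-k\ln4}{3},\ \ L-2-k\ln2\Big\}.$$
*Then*
$$\frac{g(W)}{g}\le7k^3\Big(\frac{ek}{j}\Big)^j\exp\big(11ke^{-L}-\Gamma\big).$$

We prove the lemma in Section 3.3, after deriving its consequences.

**THEOREM 5.** *For every $\eta\in(0,1)$ there is a $C$ with the following property. Suppose $C\le L\le k/C$ and $g\ge e^{Lk}$. Let $Y$ be any set of $k$ nodes, and let $X$ be a uniform graphlet. For every integer $j\ge(1+\eta)(\ln4)k/L$,*
$$\Pr[\,|X\cap Y|\ge j\,]\le e^{-\eta jL/10}.$$

PROOF. We may assume $j\le k$. We have $j\ge k/L\ge C$, so $(j-1)(L-2)\ge(1-\eta/6)jL$. Also $k\ln4\le(1-\eta/2)jL$. Hence $\Gamma\ge\eta jL/9$.

Apply Lemma 4 to each of the $\binom kj\le(ek/j)^j$ subsets of $Y$ of size $j$. Since $k\le jL$, the probability is at most
$$7k^3(eL)^{2j}\exp\big(11jLe^{-L}\big)\cdot e^{-\eta jL/9}=e^{-(\eta/9-o(1))jL}. \qquad\square$$

PROOF OF THEOREM 2. The graph has at least $n/2$ graphlets. Apply Theorem 5 with $L=\ln(n/2)/k$ and with $\eta/4$ in place of $\eta$. Let $j_0=\lceil(1+\eta/4)(\ln4)k/L\rceil$. By (1),
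$$R\le\frac1{p_{j_0}}+\sum_{j=j_0}^ke^{\,j-\eta jL/40}\le\frac1{p_{j_0}}+ke^{-\eta k/80}.$$
As $C$ grows, $j_0\to\infty$ and $j_0=o(q)$. So (1) also gives
$$\ln(1/p_{j_0})\le(1+o(1))(1+\eta/4)^2\Lambda\le(1+3\eta/4)\Lambda .$$
Finally, by (2),
$$ke^{-\eta k/80}\le\eta\Lambda/4\le e^{(1+\eta)\Lambda}-e^{(1+3\eta/4)\Lambda}. \qquad\square$$

Lemma 4 also identifies a second scale, $g\approx2^{k^2}$, beyond which the relative variance becomes exponentially small.

**THEOREM 6.** *Let $q=k$ be larger than a suitable absolute constant. If $g\ge2^{k^2/2}$, then $R-1=O(k^72^kg^{-1/k})$, with an absolute implied constant.*

PROOF. Let $L=(\ln g)/k$, so that $k\ln4\le4L$, and let $J=|X\cap Y|$. Lemma 4 with $j=2$ gives $\Pr[J\ge2]=O(k^72^ke^{-L})$. Since $p_0=p_1=1$, this bounds the contribution of $J<40$ to $R-1$, up to a constant factor.

For $j\ge40$ we have $\Gamma\ge((j-1)(L-2)-4L)/3\ge jL/4$. Since $L=\Omega(k)$, Lemma 4 and (1) give $\Pr[J=j]/p_j\le e^{-jL/5}$. These terms add up to at most $ke^{-8L}$. □

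### 3.3 Proof of Lemma 4

We cut some branches off a graphlet that contains $W$, and replace them by the same number of nodes taken from the boundary of what remains. The removed nodes of $W$ are known in advance, whereas each replacement node can be chosen in many ways. If the branches contain many nodes of $W$ and account for little of the boundary, this operation produces many more graphlets than it starts from.

The claim is trivial if $\Gamma\le0$, so assume $\Gamma>0$.

**Exploring a graphlet.** Fix an order on the nodes and a root $z\in W$. Given a graphlet $X\supseteq W$, run the following search. Initially $z$ is the only discovered node and the only node in a queue. When a node $v$ leaves the queue, its undiscovered neighbors in $G$ form its *pool* $P(v)$ and become discovered. For each $u\in P(v)$, in order, we ask whether $u\in X$. If so, $u$ becomes a child of $v$ and enters the queue.

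The search produces a spanning tree $T$ of $X$, and the pools are disjoint. Let $m=\sum_{v\in X}|P(v)|$.

We use a standard counting principle. Suppose a deterministic procedure identifies each member of a family by asking at most $M$ yes/no questions, exactly $s$ of which are answered yes. Then the family has at most $\binom{\lfloor M\rfloor}{s}\le M^s/s!$ members, because the answers, padded with no's to length $\lfloor M\rfloor$, determine the member. If the questions are of two kinds, we record two padded strings and the bounds multiply.

**Graphlets with small pools.** Consider the graphlets $X\supseteq W$ with $m\le ke^{L-1}$. Questions about nodes of $W$ need not be asked, which leaves $k-j$ positive answers. The number of these graphlets is therefore at most
$$\frac{(ke^{L-1})^{k-j}}{(k-j)!}\le e^{k+(L-1)(k-j)}\le ge^{-(L-1)j}\le ge^{-\Gamma}. \tag{3}$$
From now on, assume $m>ke^{L-1}$.

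**Choosing the branches.** Give each $v\in X$ the weight $|P(v)|/m$. Let $c$ be a weighted centroid of $T$, so that every component of $T-c$ has weight at most $1/2$. We claim that there is a union $B$ of components of $T-c$, each meeting $W$, whose weight $w$ and whose number $i=|B\cap W|$ satisfy
$$w\le\tfrac12,\qquad i(L-2)-kw\ln4\ge\Gamma. \tag{4}$$

If $\Gamma=L-2-k\ln2$, take any component that meets $W$. One exists because $j\ge2$.

Otherwise, put each component that meets $W$ in its own group, and repeatedly merge two groups whose total weight is at most $1/2$. At most three groups remain, since four would form two disjoint pairs of weight more than $1/2$ each. Add empty groups to have exactly three. Together they contain at least $j-1$ nodes of $W$ and have weight at most 1. Their values of $i(L-2)-kw\ln4$ thus sum to at least $3\Gamma$, and one of them satisfies (4).

Fix one such choice of $c$ and $B$ for each $X$. Let $b=|B|$ and $A=X\setminus B$. The set $A$ is connected and contains $c$. Let $d=|A|+|\partial A|$, a quantity that depends only on $A$. The pools of the nodes of $A$ lie in $A\cup\partial A$, so
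$$d\ge(1-w)m\ge d_0:=ke^{L-1}/2 .$$

Let $\theta\in\{0,1/k,\dots,1\}$ be $w/(1-w)$ rounded up to a multiple of $1/k$. The pools of the nodes of $B$ have total size $wm\le\theta d$. By convexity, $-\ln(1-w)\le w\ln4$ on $[0,1/2]$. Hence
$$(1+\theta)^k\le(1+1/k)^k(1-w)^{-k}\le e\cdot4^{kw}.$$
Since $k/d_0\le e^{2-L}$, inequality (4) yields
$$(1+\theta)^k(k/d_0)^i\le e^{1-\Gamma}. \tag{5}$$

Every node of $B\setminus W$ has a parent, because the root lies in $W$. That parent is $c$ or belongs to $B$. Let $t$ and $s$ be the numbers of nodes in these two cases, so that $b=i+t+s$. Distinct children of $c$ lie in distinct components, and each component in $B$ meets $W$. Therefore $t\le j$. We call $(i,\theta,t,s)$ the *signature* of $X$.

**Recovering $X$ from $A$.** Fix a signature, the set $A$, and the node $c$, and replay the search. A question about a node of $A\cup W$ has answer yes. Any other question from the pool of a node in $A\setminus\{c\}$ has answer no, because all tree neighbors of such a node lie in $A$. Two kinds of questions remain:

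- those from $P(c)$, at most $d$ in number, with $t$ positive answers;
- those from pools of nodes outside $A$, at most $\theta d$ in number, with $s$ positive answers.

So at most $\theta^sd^{\,b-i}/(t!\,s!)$ graphlets $X$ have this signature, this $A$, and this $c$. Here $0^0=1$.

**Replacing the branches.** Adding any $b$ nodes of $\partial A$ to a connected set $A$ of size $k-b$ gives a graphlet. Each graphlet arises in at most $\binom kb$ ways, so
$$\sum_A\binom{|\partial A|}{b}\le\binom kb g. \tag{6}$$
If $d\ge d_0$, then $k/d\le2e^{1-L}\le1/2$. Using $|\partial A|-b=d-k$ and $1-x\ge e^{-2x}$ on $[0,1/2]$, we get
$$b!\binom{|\partial A|}b\ge(d-k)^b\ge d^{\,b}\exp(-11ke^{-L}). \tag{7}$$

Now sum the recovery bound over $A$ and over the at most $k$ choices of $c$. By (6) and (7), the number of graphlets with a given signature is at most
$$kg\,e^{11ke^{-L}}\,\frac{\theta^s}{d_0^{\,i}}\cdot\frac{b!\binom kb}{t!\,s!}\ \le\ kg\,e^{11ke^{-L}}\Big(\frac k{d_0}\Big)^i\binom kt\binom ks\theta^s .$$
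The last step uses $b!\binom kb\le k^i\cdot t!\binom kt\cdot s!\binom ks$.

We have $\sum_s\binom ks\theta^s=(1+\theta)^k$ and $\sum_{t\le j}\binom kt\le(ek/j)^j$. At most $k(k+1)$ pairs $(i,\theta)$ occur, and each satisfies (5). The total over all signatures is therefore at most
$$ek^2(k+1)\,g\,(ek/j)^j\exp(11ke^{-L}-\Gamma).$$
Since $ek^2(k+1)\le6k^3$, adding (3) proves the lemma. □

## 4. LOWER BOUNDS VIA CATERPILLARS

We now show that the exponent in Corollary 3 cannot be improved.

**DEFINITION 7.** A coloring is *misleading* if $Z>0$ and at least 99% of the colorful graphlets are paths.

**OBSERVATION 8.** *Suppose the $k$-node path has frequency at most $0.67$ and all the colorings used are misleading. Then the pooled estimate of that frequency, and any mean or median of the individual estimates, has error at least $0.32$.*

**THEOREM 9.** *For every $\eta\in(0,1)$ there is a $C$ such that, for every $C$-admissible $(n,k,q)$, some $n$-node tree has the following properties. The $k$-node path has frequency between $0.66$ and $0.67$, and a random coloring is misleading with probability at least $1-e^{-(1-\eta)\Lambda}$.*

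By a union bound, if $\lambda\le e^{(1-\eta)\Lambda}/10$, all $\lambda$ random colorings are misleading with probability at least $0.9$. The next theorem allows arbitrary colorings, provided that they do not depend on the edges of the graph.

**THEOREM 10.** *For every $\eta\in(0,1)$ there is a $C$ such that the following holds for every $C$-admissible $(n,k,q)$. Let $\lambda\le e^{(1-\eta)\Lambda}/4$, and fix any distribution on $\lambda$-tuples of maps $[n]\to[q]$. There are a tree on $[n]$ and a set $\mathcal H$ of isomorphism types, of total frequency at least $0.99$ in that tree, such that with probability at least $1/2$ none of the $\lambda$ colorings makes any graphlet with type in $\mathcal H$ colorful.*

### 4.1 The construction

We want a long path, the *spine*, that a large share of the graphlets contain entirely. A graphlet that omits a spine node can use an extra leaf instead, which gains it a factor of about $n^{1/k}$ in the number of choices. We distribute the leaves so that this gain is always outweighed by the loss of access to the leaves of the omitted nodes.

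Define a continuous increasing function $F:[0,\ln4]\to[0,1]$ by
$$F(x)=\begin{cases}1-e^{-x}&\text{if }x\le\ln2,\\ e^x/4&\text{if }x\ge\ln2.\end{cases}$$
Since $e^{-x}+e^x/4\ge1$, we have $F(x)\le e^x/4$ and $1-F(x)\le e^{-x}$ throughout. Thus, for $x\le y$,
$$F(y)-F(x)\le F(y)\big(1-F(x)\big)\le e^{y-x}/4. \tag{8}$$

Fix $\eta$ and an admissible triple, and set
$$\delta=\frac\eta{10},\qquad r=\Big\lfloor(\ln4-3\delta)\frac{k^2}{\ln n}\Big\rfloor,\qquad\gamma=\frac{\ln4-2\delta}{r}.$$
As $C$ grows, $r\to\infty$ and $r=o(k)$. Since $(1-3\delta/\ln4)^2\ge1-0.44\eta$, the bounds (1) give
$$p_r\le e^{-(1-\eta/2)\Lambda}. \tag{9}$$
Let $x_0=0$, $x_r=\ln4$, and $x_i=\delta+i\gamma$ for $0<i<r$.

**DEFINITION 11.** For $\varphi\in\{1/2,\,200\}$, let $D$ be the largest integer such that
$$N(D):=\sum_{a=0}^{k-r}\binom Da\le\varphi n.$$
The tree $G_\varphi$ has a spine $v_1,\dots,v_r$, which is a path. Each $v_i$ has $\lfloor DF(x_i)\rfloor-\lfloor DF(x_{i-1})\rfloor$ pendant neighbors, which we call its *leaves*. The remaining $n-r-D$ nodes form a path, the *tail*, whose first node is adjacent to $v_1$.

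We record some estimates, which also show that the definition makes sense. Since $N(k)\le2^k\le\varphi n$, we have $D\ge k$. Therefore
$$\Big(\frac D{k-r}\Big)^{k-r}\le N(D)\le\varphi n<N(D+1)\le\Big(\frac{e(D+1)}k\Big)^k .$$
It follows that
$$ke^{C-3}\le D\le kn^{3/k}. \tag{10}$$
In particular $(D+r+k)^2=o(n)$.

Next, $\gamma\ge\frac{\ln4-2\delta}{\ln4-3\delta}\cdot\frac{\ln n}{k^2}\ge\frac{\ln(\varphi n)}{(k-r)^2}$. Hence
$$\frac D{k-r}\le(\varphi n)^{1/(k-r)}\le e^{\gamma(k-r)}. \tag{11}$$

Finally, $\binom Da=(1-\frac a{D+1})\binom{D+1}a$ gives $N(D)\ge(1-\frac k{D+1})N(D+1)$. So $N(D)=(1-o(1))\varphi n$.

Call a graphlet *full* if it contains the spine, and *partial* if it meets the spine without containing it. All other graphlets lie in the tail.

**LEMMA 12.** *The tree $G_\varphi$ has $(1-o(1))\varphi n$ full graphlets, $(1-o(1))n$ graphlets in the tail, and at most $e^{-\delta k/5}n$ partial graphlets. All but $o(n)$ of the full graphlets contain at least two leaves of $v_1$ and at least two leaves of $v_r$.*

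PROOF. A full graphlet consists of the spine, some $a\le k-r$ leaves, and the first $k-r-a$ tail nodes. There are $N(D)$ of these. The tail contains $n-r-D-k+1$ graphlets.

Let $I$ be an interval of the spine that omits $s$ spine nodes, where $1\le s<r$. Its *candidates* are the leaves of its nodes and the first $k$ tail nodes. Since $I$ contains at most one end of the spine, it corresponds to a subinterval of $[0,\ln4]$ of length at most
$$\delta+(r-s)\gamma=\ln4-\delta-s\gamma .$$
By (8), its number of candidates is at most
$$De^{-\delta-s\gamma}+1+k\le De^{-\delta/2-s\gamma}. \tag{12}$$
Here we used $e^{-\delta-s\gamma}\ge1/4$ and $\delta D/8\ge k+1$, the latter by (10).

A graphlet that meets the spine exactly in $I$ consists of $I$ and $k-r+s$ candidates. For $\alpha\in[0,1]$ we have $\binom{\lfloor\alpha D\rfloor}a\le\alpha^a\binom Da$. The number of such graphlets is thus at most
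$$e^{-(\delta/2+s\gamma)(k-r)}\binom D{k-r+s}\le e^{-(\delta/2+s\gamma)(k-r)}\Big(\frac D{k-r}\Big)^s\binom D{k-r}\le e^{-\delta(k-r)/2}\varphi n,$$
where the last step is (11). There are at most $k^2$ intervals, which gives the bound on partial graphlets.

For the last claim, fix an end of the spine and apply (12) to the interval that omits only that end. A full graphlet with at most one leaf at that end takes all its other non-spine nodes from the candidates of this interval. The number of such graphlets is at most
$$e^{-\delta(k-r-1)/2}\Big[\binom D{k-r}+D\binom D{k-r-1}\Big]\le(1+2k)\,e^{-\delta(k-r-1)/2}\varphi n=o(n). \qquad\square$$

In $G_{200}$, more than 99% of the graphlets contain the same $r=(\ln4-3\delta-o(1))k^2/\ln g$ nodes. Since $\delta$ can be arbitrarily small, the constant $\ln4$ in Theorem 5 is optimal.

### 4.2 Proofs of the lower bounds

PROOF OF THEOREM 9. Take $G_{1/2}$. All graphlets in the tail are paths. A path in a tree is determined by its endpoints, so at most $(D+r+k)^2=o(n)$ path graphlets meet the spine. By Lemma 12, the path has frequency $2/3+o(1)$.

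Consider three events.

(i) The spine is colorful. This has probability $p_r$.

(ii) At least $pn/1000$ partial graphlets are colorful. By Lemma 12 and Markov's inequality, this has probability at most $1000e^{-\delta k/5}$.

(iii) At most $pn/2$ tail graphlets are colorful. Each tail graphlet intersects fewer than $2k$ tail graphlets. The number of colorful ones therefore has variance at most $2kpn$, and its mean is at least $0.9pn$. By Chebyshev's inequality, the event has probability at most $13k/(pn)\le e^{-k}$, since $p\ge e^{-k}$ and $n\ge e^{Ck}$.

If none of these events occurs, no full graphlet is colorful and the coloring is misleading. By (9), the three probabilities sum to at most $e^{-(1-\eta/2)\Lambda}+e^{-\delta k/6}$. This is at most $e^{-(1-\eta)\Lambda}$, because (2) gives
$$e^{-(1-\eta)\Lambda}-e^{-(1-\eta/2)\Lambda}\ge\frac{\eta\Lambda}2e^{-\Lambda}\ge\frac{\eta}{2k^2}e^{-k/C^2}\ge e^{-\delta k/6}. \qquad\square$$

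PROOF OF THEOREM 10. Take $G_{200}$. Let $\mathcal H$ consist of the $k$-node trees that have two nodes of degree at least 3 at distance $r-1$. By Lemma 12, these types have total frequency at least $200/201-o(1)\ge0.99$. Only spine nodes can have degree at least 3 in $G_{200}$, so every graphlet with type in $\mathcal H$ is full.

Label the tree by a uniformly random bijection with $[n]$. The spine becomes a uniform $r$-subset of $[n]$. Fix any coloring of $[n]$. The number of its colorful $r$-subsets is the $r$th elementary symmetric polynomial of its class sizes. By Maclaurin's inequality, this is at most $\binom qr(n/q)^r$. The spine is therefore colorful with probability at most
$$\binom qr\Big(\frac nq\Big)^r\Big/\binom nr=p_r\prod_{i=0}^{r-1}(1-i/n)^{-1}\le2p_r .$$

Over the random labeling and the random tuple of colorings, some coloring makes the spine colorful with probability at most $2\lambda p_r\le1/2$. Some fixed labeling achieves the same bound. When the spine is not colorful, no full graphlet is. □

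### 4.3 The dependence on $k$ for a single coloring

The example from the introduction limits the constant in the concentration bound of [5].

**THEOREM 13.** *For every $q=k\ge5$ there is a tree with $g^{1/k}\ge2^{k-6}$ and $\Pr[Z<\mathbb E[Z]/2]\ge1/(2k)$.*

PROOF. Take two adjacent hubs with $h=(k-1)2^{k-5}$ leaves each. The number of graphlets that contain both hubs is $g_2=\binom{2h}{k-2}\ge2^{(k-4)(k-2)}$, so $g^{1/k}\ge2^{k-6}$. The number of other graphlets is
$$g_1=2\binom h{k-1}\le2^{2-k}\binom{2h}{k-1}\le2^{2-k}\frac{2h}{k-1}\,g_2=\frac{g_2}4 .$$
The hubs have the same color with probability $1/k$. Given this event, $Z$ has mean $pg_1\le pg/5$. By Markov's inequality, $Z<pg/2$ then holds with conditional probability at least $1/2$. □

Consequently, any bound $\Pr[\,|Z-\mathbb E[Z]|>\mathbb E[Z]/2\,]\le2\exp(-c_kg^{1/k})$ that holds for all connected graphs must have $c_k\le2^{6-k}\ln(4k)$. The example also has $R-1\ge1/(8k)$, so the base 2 in the factor $2^k$ of Theorem 6 cannot be lowered.

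## 5. RELATED WORK

Color coding is due to Alon, Yuster, and Zwick [2]. Hüffner, Wernicke, and Zichner [12] used additional colors to reduce the number of trials. Perfect and balanced hash families [1, 11] must make *every* $k$-set colorful, which with $k$ colors requires $e^{\Omega(k)}$ colorings by counting. That argument does not apply to frequency estimation, where almost every graphlet may remain non-colorful without harm. The averaging step in Theorem 10 is the same counting argument applied to the spine. What is new is a large graph whose frequencies depend on one set of that size.

The closest work is that of Bressan et al. [5, 6]. They proved concentration for one coloring through a bound on the number of graphlets containing two given nodes. They also observed that one monochromatic pair can eliminate a family of graphlets [5, Theorem 6], although that family has vanishing frequency. Their double counting of boundary extensions is the starting point for (6). For fixed $k$ and $g\to\infty$, their tail bound is stronger than what our variance bounds give.

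Bressan, Leucci, and Panconesi [8, 9] added biased colorings and a multiplicative guarantee in terms of the maximum degree $\Delta$. In [9, Theorem 3], the failure probability for a type with $g_H$ occurrences is at most
$$2\exp\Big(-\frac{2\epsilon^2p^2g_H}{(k-1)!\,\Delta^{k-2}}\Big),$$
which is informative when $\Delta$ is small. Our upper bounds make no assumption on degrees. A recent conditional barrier for CC on hypergraphs [7] concerns the time to build one table, rather than the number of tables. Bressan [4] samples graphlets uniformly without colorings, and our lower bounds do not apply to that algorithm.

Counting connected sets by their size and boundary, as in (3), is classical. See Fomin and Villanger [10] and the related set-pair inequality of Bollobás [3]. We are not aware of earlier results that give the threshold $k=\Theta((\ln n)^{2/3})$ or the overlap bound of Theorem 5.

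## 6. CONCLUSIONS

The reliability of CC is governed by the number of nodes that typical graphlets share. For $k\ll\ln n\ll k^2$, the worst case over connected $n$-node graphs is $(\ln4+o(1))k^2/\ln n$ nodes, and a caterpillar attains it. The birthday bound for that many nodes gives the number of colorings, including the constant in the exponent.

Two questions remain. The first is the exact exponent when $\ln n$ is a fixed multiple of $k$; our bounds meet only as that multiple grows. The second is how much can be gained by choosing the colorings after inspecting the graph, for instance by giving distinct colors to the nodes that appear in many graphlets.
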